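# Forced Exploration in Non-Stationary Bandits: The Price of Unknown Rewards Is Paid Once

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-stationary bandit algorithm is usually told either how large the rewards can be or how often they change. We determine, up to logarithmic factors, the regret that can be guaranteed when it is told neither. We give an algorithm whose only tuning parameter is an amount $n$ of forced exploration. The rewards may be unbounded and heavy-tailed, with a different distribution in every round. Suppose their $p$-th moments are at most $\sigma^p$, where $1<p\le2$. Then, with $K$ arms and $T$ rounds, the regret against every arm sequence with $S$ segments is

$$\sigma\cdot\tilde O\big((KS)^{1-1/p}T^{1/p}+Kn+Tn^{1/p-1}\big),$$

simultaneously for all $\sigma$, $p$ and $S$. The first term is the minimax regret when all three are known, and the other two do not depend on $S$. The result extends to arbitrary tails. For subgaussian rewards it gives the rate $\tilde O(\sqrt{KST})$ without knowledge of the noise level, the range of the means or the number of changes. Conversely, every policy is matched up to logarithmic factors by a single value of $n$, on all tail classes and for all $S$ at once.

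## Introduction

In the multi-armed bandit problem, a learner repeatedly pulls one of $K$ arms and sees only the reward of that arm. Standard algorithms decide how much to explore from a known range, variance parameter or moment bound (Auer et al. 2002; Bubeck, Cesa-Bianchi, and Lugosi 2013). For quantities such as revenues or waiting times, these numbers are rarely available. They are even harder to supply when the distributions change over time.

For rewards in a known interval, non-stationarity is well understood. With $S$ stationary segments, the minimax regret is $\tilde\Theta(\sqrt{KST})$. Early algorithms were tuned with $S$ (Auer et al. 2002; Garivier and Moulines 2011). Auer, Gajane, and Ortner (2019), Chen et al. (2019) and Wei and Luo (2021) removed this requirement. Suk and Kpotufe (2022) and Abbasi-Yadkori, György, and Lazić (2023) showed that it is enough to count changes of the best arm. Zhang (2026) obtained the rate against every switching sequence of arms, for an oblivious adversary. Against an adaptive adversary this is impossible (Marinov and Zimmert 2021). For heavy tails, Genalti et al. (2025) treat well-separated changes with known moment parameters.

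Unknown reward distributions have been studied mostly in stationary problems. Hadiji and Stoltz (2023) found the cost of an unknown range. Genalti et al. (2024) showed that the known-parameter rate is lost when a moment bound is unknown, and Genalti and Metelli (2026) determined the resulting trade-off. Do and Nguyen (2026) characterize tail conditions under which this loss disappears. With gradient feedback, Aggarwal (2026) adapts to both heavy tails and non-stationarity, but that setting requires no exploration.

Qi, Guo, and Zhu (2023) asked for a non-stationary bandit algorithm that uses no information about the rewards, and proposed forced exploration for this purpose. Their algorithm SW-FE handles subgaussian rewards. Its window is tuned with the number of breakpoints, and its square-root bound is asymptotic, with the gaps and the number of breakpoints held fixed. To our knowledge, the optimal regret when both the rewards and the changes are unknown has not been determined. Table 1 summarizes the comparison.

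**Table 1: Assumptions and required information.**

| Algorithm | Rewards | Environment | Known |
|---|---|---|---|
| Hadiji and Stoltz (2023) | bounded | fixed comparator | – |
| Genalti and Metelli (2026) | $p$-th moment | stationary | – |
| SW-FE | subgaussian | piecewise-stationary | number of changes |
| Auer, Gajane, and Ortner (2019) | bounded | piecewise-stationary | range |
| Zhang (2026) | bounded | any oblivious | range |
| Genalti et al. (2025) | $p$-th moment | separated changes | $p$, moment bound |
| This paper | integrable | any oblivious, independent rounds | – |

**Contributions.** We propose Block Forced Exploration (BFE) and prove a finite-time bound for it under arbitrary tails (Theorem 1). The bound is the minimax regret with known parameters, plus a price that does not depend on the number of changes.

For example, with bounded second moments of unknown size, the optimal rate is $\sqrt{KST}+K^{1/3}T^{2/3}$. Summing the best stationary guarantee over the segments gives only $(KS)^{1/3}T^{2/3}$, even if the breakpoints are revealed. Once $S\ge(T/K)^{1/3}$, knowing the scale brings no polynomial advantage.

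We also prove that the trade-offs offered by $n$ are the only ones available (Theorem 2). For every policy there is one $n$ such that BFE has no larger worst-case regret, up to logarithmic factors, on every tail class and for every number of changes.

## Problem Formulation

**Environments.** Let $2\le K\le T$. The reward vectors $(X_t(1),\dots,X_t(K))$ are integrable and independent across rounds. Their distributions are arbitrary and are fixed in advance. Write $\mu_t(i)=\mathbb E X_t(i)$. In round $t$, a possibly randomized policy $\pi$ pulls $i_t$ and observes $X_t:=X_t(i_t)$. Its regret against a fixed arm sequence $a=(a_1,\dots,a_T)$ is

$$R_T^\pi(a)=\mathbb E\sum_{t=1}^T\big(\mu_t(a_t)-\mu_t(i_t)\big).$$

The sequence has $S$ *segments* if it changes at most $S-1$ times, where $1\le S\le T$. The dynamic regret $R_T^\pi$ is the regret against a sequence of best arms.

**Piecewise-stationary environments.** If the distributions change at $B_T$ breakpoints, some sequence of best arms has $S=B_T+1$ segments. Our lower bounds use only such environments. Our upper bounds hold for all environments.

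**Tail profiles.** A *profile* is a non-decreasing function $h:[1,\infty)\to(0,\infty)$ such that $h(m)/m$ is non-increasing. An environment *has profile $h$* if

$$\min_{M\ge0}\big\{M+m\,\mathbb E(|X_t(i)|-M)^+\big\}\le h(m)\qquad\text{for all }t,\ i\text{ and }m\ge1. \tag{1}$$

The left side is the mean of the largest $1/m$ fraction of the values of $|X_t(i)|$ (Rockafellar and Uryasev 2002). Every environment has a profile. Rewards bounded by $\sigma$ have profile $\sigma$. By Hölder's inequality, rewards with $\mathbb E|X_t(i)|^p\le\sigma^p$ have profile $\sigma m^{1/p}$.

For $s\ge1$, define

$$\Phi(s)=T\max_{1\le j\le m}\frac{h(j)}{\sqrt{jm}},\qquad m=\max\Big\{1,\frac{T}{Ks}\Big\}, \tag{2}$$

where $j$ is real. As we show below, regret of order $\Phi(S)$ is unavoidable even when $h$ and $S$ are known.

We write $L=2+\lceil\log_2T\rceil$. The notation $\tilde O$ hides a fixed power of $L$, and $C,c$ denote positive absolute constants that may change from line to line.

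## Non-Stationary Environments

### Forced Exploration

We take $T$ to be a power of two. Otherwise we round it up and regard the missing rewards as zero, which changes our bounds by a constant factor. A *window* is a dyadic subinterval of $\{1,\dots,T\}$. There are $L-1$ window lengths.

The input is a number $n\in[1,T/K]$. Whenever a window $W$ with $|W|\le n$ begins, we toss a coin with success probability $Kn/T$, unless $W$ lies inside a longer probe. Longer windows are considered first. On success $W$ becomes a *probe*: one uniformly chosen arm is pulled throughout $W$. Rounds outside probes are *free*.

The *record* of a probe is the $L$-th largest absolute reward seen in it, or $0$ if it has fewer than $L$ rounds. For every window $W$, let

$$z_W=2\times\text{the largest record among probes of length }2|W|\text{ completed before }W\text{ begins},$$

with $z_W=0$ if there is no such probe. Records are never discarded.

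**Related to FE.** Qi, Guo, and Zhu (2023) use isolated forced pulls to estimate means, and these estimates expire at each breakpoint. We use forced pulls to learn how heavy the tails can be, and this information stays valid. We use blocks because isolated pulls would average a heavy tail over other arms and other periods. Randomly placed blocks of many lengths also appear in Auer, Gajane, and Ortner (2019), where they detect changes of the means.

### Learners

The free rounds are divided into phases. Each phase has one *leader*, whose *home* is the whole horizon. Each window may also be the home of one *challenger*. A learner of either kind lives on the free rounds of its home within the phase. It has a temperature $\beta>0$ and a distribution $p_t$ on $\{0,1,\dots,K\}$, where option $0$ means following the leader.

Let $\upsilon$ be the uniform distribution on the arms. The leader starts at $\upsilon$. A challenger starts at $(1-T^{-2})\delta_0+T^{-2}\upsilon$.

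In a free round we choose uniformly among $L$ *seats*, one for the leader and one for each window length. If the seat holds a living learner, that learner draws an option from its distribution. If the option is an arm, the arm is pulled and the learner *owns* the round. In all other cases we pull an arm drawn from the leader's distribution, and nobody owns the round.

Let $[x]_M$ denote $x$ clipped to $[-M,M]$, and put

$$\phi_M(x)=\min\{x^2/M,\,|x|\}=|x-[x]_M|+[x]_M^2/M. \tag{3}$$

Let $Y_t=X_t$ if the leader owns round $t$, and $Y_t=0$ otherwise.

Now fix a living learner. Let $o_t$ be the indicator that it owns round $t$. Put $Y_t^\circ=Y_t$ for a challenger and $Y_t^\circ=0$ for the leader. Call a window $W$ contained in its home *light* if $z_W\le\beta/(KL)$, and *heavy* otherwise. For light $W$, let

$$F_{W,t}(i)=\max\{\phi_{\beta p_s(i)}(z_W):\ s\in W,\ s\le t,\ \text{the learner lives at }s\},$$

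where the maximum of the empty set is $0$. The *bonus* of arm $i$ is

$$b_t(i)=\sum_{\text{light }W\ni t}\big(F_{W,t}(i)-F_{W,t-1}(i)\big)\in[0,\beta].$$

Let $e_t$ be the sum of $z_W$ over the heavy windows $W$ in which $t$ is the learner's first round. Define the scores $g_t(0)=0$ and

$$g_t(i)=\hat x_t(i)+b_t(i)-[Y_t^\circ]_\beta,\qquad \hat x_t(i)=o_t\mathbf 1\{i_t=i\}\frac{[X_t]_{\beta p_t(i)}}{p_t(i)}.$$

The learner's next distribution is

$$(1-T^{-2})\frac{p_t\,e^{g_t/\beta}}{Z_t}+T^{-2}\upsilon,\qquad Z_t=\sum_{i=0}^Kp_t(i)e^{g_t(i)/\beta}. \tag{4}$$

It also keeps two observable accounts:

$$\mathrm{gain}_t=o_tX_t-(1-p_t(0))Y_t^\circ,$$

$$\mathrm{cost}_t=o_t\phi_{\beta p_t(i_t)}(X_t)+2\phi_\beta(Y_t^\circ)+5\sum_{i=1}^Kp_t(i)b_t(i)+e_t.$$

**Related to Exp3.P.** The update combines optimistic exponential weights (Auer et al. 2002) with fixed share (Herbster and Warmuth 1998). The running maximum in the bonus is specific to our problem. Probes indicate how many large rewards a window can hold, but not when they arrive. They could all arrive when $p_t(i)$ is smallest and clipping is most severe. The bonus covers this case at a logarithmic cost.

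### Resetting the Learners

The algorithm keeps budgets $Q_0,\dots,Q_{L-1}$. Once positive, they are integer powers of two and satisfy

$$Q_r\le Q_{r+1}\le2Q_r. \tag{5}$$

A learner of *type $r$* has temperature $\beta_r=Q_r/4^r$.

To *begin phase $k$*, we discard all learners and create a leader of type $k$. Independently for each window that has not ended, we create a challenger of type $r$ with probability $Q_k/(LQ_r)$, for $k<r\le L-1$. With the remaining probability the window has no challenger. An *epoch* is a maximal period during which the same budgets are in use.

**Algorithm 1: BFE**

**Input:** $K$, $T$, $n$. **Initialization:** $Q_0=\dots=Q_{L-1}=0$.

For $t=1,\dots,T$, with $k$ denoting the current phase:

1. If $t$ lies in a probe, pull the probed arm. Otherwise, if $Q_0=0$, pull arm 1. Otherwise choose a seat, pull an arm, and update all living learners.
2. For every type $r$ whose total cost in this phase exceeds $Q_k$, double $Q_r$.
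3. Unless all rewards so far are zero, raise $Q$ to the least vector of integer powers of two that satisfies (5) and $Q_0\ge|X_t|$.
4. If $Q$ changed, begin phase $0$ of a new epoch.
5. Otherwise, if $Q_0>0$, $k<L-1$ and the challengers' total gain in this phase is at least $41L^3Q_k$, begin phase $k+1$.

**Related to Zhang (2026).** The use of a main learner, of subroutines whose prior favors following it, and of their accumulated improvement to raise its learning rate is due to Zhang. With a known range, the cost of each learning rate can be bounded in advance. Here it depends on the unknown tails and is not linear in the rate. The budgets measure this cost, and they set both the temperatures and the frequencies of the challengers. Our proof does not use Zhang's theorem.

### Regret Analysis

Complete proofs are in the Appendix.

**Theorem 1.** *Let $n\in[1,T/K]$. For every profile $h$, every environment with profile $h$, and every arm sequence $a$ with $S$ segments, BFE satisfies*

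$$R_T(a)\le C\Big(L^{14}\,\Phi(S)+L\,Kn\,h(1)+L^2\,\frac{T\,h(n)}{n}\Big).$$

**Proof sketch.** The second term pays for the probes. If the comparator collects large rewards that the bonus does not cover, then a probe at that place would double a record. Records grow geometrically, so these rewards total $\tilde O(\Phi(S)+Th(n)/n)$ over the whole horizon.

In a phase with $4^k<S$, the leader cannot lose much before the challengers gain enough to end the phase. When $4^k\ge S$, the leader tracks the comparator, and the gain that ends a phase pays for the next one. Finally, $Q_r$ is unlikely to be doubled once it is well above $\Phi(4^r)$.

**Remark 1 (Unknown location and horizon).** Suppose $X_t(i)-\theta$ has profile $h$ for an unknown constant $\theta$. Pull one arm and subtract its reward $\xi$ from all later rewards. Given $\xi$, the new rewards have profile $(1+|\xi-\theta|/h(1))h$. The factor has mean at most 2, so Theorem 1 still holds. If $n=(T/K)^\alpha$ for a fixed $\alpha\in[0,1]$, every term of the bound is non-decreasing in $T$. The doubling trick then removes the need to know $T$, at the cost of at most one more logarithm.

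**Corollary 1 (Subgaussian rewards).** *Suppose the noise is $\sigma$-subgaussian and all means lie in an interval of length $\Delta$. With $n=\sqrt{T/K}$ and the shift of Remark 1,*

$$R_T(a)=\tilde O\big((\sigma+\Delta)\sqrt{KST}\big).$$

The algorithm knows neither $\sigma$, the interval, nor $S$. No condition on the gaps or on the spacing of the changes is needed.

**Corollary 2 (Finite moments).** *Suppose $\mathbb E|X_t(i)|^p\le\sigma^p$ with $p>1$, and put $q=1-1/p$. Then*

$$R_T(a)=\sigma\cdot\tilde O\Big(T\,(KS/T)^{\min\{q,1/2\}}+Kn+Tn^{-q}\Big).$$

**Corollary 3 (Drifting means).** *In Corollary 2, let $p\le2$ and $n=(T/K)^{1/(1+q)}$. Put $V=\sum_{t<T}\max_i|\mu_{t+1}(i)-\mu_t(i)|$. Then*

$$R_T=\tilde O\Big((\sigma T)^{\frac1{1+q}}\big(K(V+\sigma)\big)^{\frac q{1+q}}\Big).$$

For $p=2$ and $\sigma\le V\le\sigma T/K$, this matches the lower bound of Besbes, Gur, and Zeevi (2014). That bound already applies to rewards in $[0,\sigma]$ with $\sigma$ and $V$ known.

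### Lower Bounds

Let $h(1)=1$. Define $\mathcal R(\pi;h,S)$ as the supremum of $R_T^\pi/\sigma$ over all $\sigma>0$ and all piecewise-stationary environments with profile $\sigma h$ and at most $S-1$ breakpoints.

**Theorem 2.** *For every policy $\pi$ there is a number $n\in[1,T/K]$, depending only on $\pi$, $K$ and $T$, such that for every profile $h$ with $h(1)=1$ and every $S\le T$,*

$$\mathcal R(\pi;h,S)\ge c\Big(\Phi(S)+Kn+\frac{T\,h(n)}n\Big).$$

*Consequently, BFE with this $n$ satisfies $\mathcal R(\mathrm{BFE};h,S)\le CL^{14}\,\mathcal R(\pi;h,S)$ for all such $h$ and $S$.*

**Proof sketch.** The first term comes from the usual construction (Auer et al. 2002), with rescaled Bernoulli rewards in each segment. It holds even when the scale is known. The number $n$ measures how much $\pi$ explores in one noiseless environment. A large reward of probability about $1/n$ then goes unnoticed. This hidden-reward argument follows Hadiji and Stoltz (2023) and Genalti et al. (2024).

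**Corollary 4 (Minimax rate).** *Let $p>1$, $q=1-1/p$ and $KS\le T$. Over all $\sigma>0$ and all environments with at most $S-1$ breakpoints and $\mathbb E|X_t(i)|^p\le\sigma^p$,*

$$\inf_\pi\ \sup\frac{R_T^\pi}\sigma=\tilde\Theta\Big(T\,(KS/T)^{\min\{q,1/2\}}+T\,(K/T)^{q/(1+q)}\Big).$$

*One policy attains this rate for all $S$.*

**Remark 2.** The best $n$ depends on $p$. By Theorem 2, every policy makes such a choice, explicitly or not, so this last parameter cannot be tuned away.

## Conclusion

Not knowing the scale of the rewards adds a term to the regret that is independent of the number of changes. Not knowing the number of changes costs only logarithmic factors, whatever the tails. The remaining trade-off, between light and heavy tails, is described by the amount of forced exploration alone.

These results concern rates. The logarithmic power in Theorem 1 is large and has not been optimized, and we make no claim about empirical performance. Finding the sharp logarithmic factors remains open.

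## References

Abbasi-Yadkori, Y.; György, A.; and Lazić, N. 2023. A new look at dynamic regret for non-stationary stochastic bandits. *JMLR*.

Aggarwal, V. 2026. Parameter-free dynamic regret under heavy-tailed noise. arXiv:2607.27073.

Auer, P.; Cesa-Bianchi, N.; Freund, Y.; and Schapire, R. E. 2002. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*.

Auer, P.; Gajane, P.; and Ortner, R. 2019. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*.

Besbes, O.; Gur, Y.; and Zeevi, A. 2014. Stochastic multi-armed-bandit problem with non-stationary rewards. *NeurIPS*.

Bubeck, S.; Cesa-Bianchi, N.; and Lugosi, G. 2013. Bandits with heavy tail. *IEEE Transactions on Information Theory*.

Chen, Y.; Lee, C.-W.; Luo, H.; and Wei, C.-Y. 2019. A new algorithm for non-stationary contextual bandits: Efficient, optimal and parameter-free. *COLT*.

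Do, N. T.; and Nguyen, D. H. 2026. Visible tails: Characterizing adaptation to unknown moments in heavy-tailed bandits. arXiv:2611.12140.

Garivier, A.; and Moulines, E. 2011. On upper-confidence bound policies for switching bandit problems. *ALT*.

Genalti, G.; Bhatt, S.; Gatti, N.; and Metelli, A. M. 2025. Catoni-style change point detection for regret minimization in piecewise-stationary heavy-tailed bandits. Preprint.

Genalti, G.; Marsigli, L.; Gatti, N.; and Metelli, A. M. 2024. $(\varepsilon,u)$-adaptive regret minimization in heavy-tailed bandits. *COLT*.

Genalti, G.; and Metelli, A. M. 2026. Parameter-free heavy-tailed bandits. arXiv:2607.29460.

Hadiji, H.; and Stoltz, G. 2023. Adaptation to the range in $K$-armed bandits. *JMLR*.

Herbster, M.; and Warmuth, M. K. 1998. Tracking the best expert. *Machine Learning*.

Marinov, T. V.; and Zimmert, J. 2021. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*.

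Qi, H.; Guo, F.; and Zhu, L. 2023. Forced exploration in bandit problems. arXiv:2312.07285.

Rockafellar, R. T.; and Uryasev, S. 2002. Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance*.

Suk, J.; and Kpotufe, S. 2022. Tracking most significant arm switches in bandits. *COLT*.

Wei, C.-Y.; and Luo, H. 2021. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*.

Zhang, M. 2026. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547.

## Appendix

We first set up notation and prove five lemmas. In the lemmas and in the proof of Theorem 1, $T=2^{L-2}$ and $L\ge3$.

Fix the comparator $a$ and write $x_t=X_t(a_t)$. Split each of its segments into maximal windows, called *pieces*. There are at most $2LS$ pieces. Split each piece into maximal windows of length at most $n$, called *cells*.

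Let $W(t)$ be the longest window that contains $t$, lies in the cell of $t$, and in which $|x_t|$ is among the $L$ largest values of $|x_s|$. Ties are broken by time. Each window equals $W(t)$ for at most $L$ rounds $t$. The *uncovered reward* is

$$U_t=|x_t|\,\mathbf 1\{t\text{ is free and }|x_t|>z_{W(t)}\}.$$

Let $\mathcal E$ be the event that every probe $W$ has record at most $h(|W|)$.

We use two conditionings.

- *Given the table* means given all rewards $X_t(i)$ and the probe schedule, including the probed arms. This fixes the free rounds, $z_W$, $U_t$ and $\mathcal E$.
- *Given the probes* means given the schedule and the rewards observed in probes. This fixes the free rounds, $z_W$ and $\mathcal E$. The reward vectors of the free rounds remain independent, with their original distributions.

**Lemma 1.** *Let $X$ be any of the rewards $X_t(i)$.*

*(a) $\mathbb P(|X|>h(m))\le1/m$ and $\mathbb E(|X|-h(m))^+\le h(m)/m$.*

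*(b) $\Phi$ is non-decreasing, $\Phi(4s)\le2\Phi(s)$, and $s\,h(T/s)\le\Phi(s)$ for $s\le T$.*

*(c) Let $\psi=\Phi(s)/T$ and $M\ge\Phi(s)/(Ks)$. Then $\phi_M(h(j))\le j\psi$ for all $j\ge1$, and $\mathbb E\phi_M(X)\le2L\psi$.*

*Proof.* (a) A minimizer $M$ in (1) satisfies $M\le h(m)$ and $\mathbb E(|X|-M)^+\le(h(m)-M)/m$. This gives the second claim. The first follows from Markov's inequality if $M<h(m)$. If $M=h(m)$, then $|X|\le M$ almost surely.

(b) Put $\Psi(m)=\max_{j\le m}h(j)/\sqrt{jm}$. Clearly $\sqrt m\,\Psi(m)$ is non-decreasing. For $m\le j\le m'$,

$$\frac{h(j)}{\sqrt{jm'}}\le\frac{h(j)}j\le\frac{h(m)}m\le\Psi(m),$$

so $\Psi$ is non-increasing. The first two claims follow. The third follows from the same display, because $T/s\ge m$ in (2).

(c) Let $m$ be as in (2). If $j\ge m$, then $h(j)\le j\psi$. If $j<m$, then $m=T/(Ks)$ and $M\ge m\psi$, so $h(j)^2/M\le jm\psi^2/M\le j\psi$. Now split the range of $|X|$ at $h(1),h(2),h(4),\dots,h(T)$. By (a),

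$$\mathbb E\phi_M(X)\le\phi_M(h(1))+\sum_{r=1}^{L-2}2^{1-r}\phi_M(h(2^r))+\frac{2h(T)}T\le2L\psi.\qquad\square$$

The next lemma bounds what the probes miss.

**Lemma 2.** *$\mathbb P(\mathcal E^c)\le2/T$, and $\mathbb E\sum_tU_t\le CL^2\big(\Phi(S)+Th(n)/n\big)$.*

*Proof.* For $\rho\ge1$ we have $\rho h(w)\ge h(\rho w)$. By Lemma 1(a) and independence, a probe of length $w$ has record above $\rho h(w)$ with probability at most

$$\binom wL(\rho w)^{-L}\le\frac{\rho^{-L}}{L!}\le\frac{\rho^{-L}}{T^2}.$$

There are fewer than $2T$ windows, which gives the first claim. Integrating over $\rho$ shows that the largest record among probes of length $w$ has mean at most $2h(w)$.

*Rounds for which $W(t)$ is a cell $V$.* Their contribution is at most the sum of the $L$ largest values $|x_s|$ in $V$. This sum is at most

$$Lh(|V|)+\sum_{s\in V}\big(|x_s|-h(|V|)\big)^+,$$

which has mean at most $(L+1)h(|V|)$.

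We have $h(|V|)\le h(T/S)(1+|V|S/T)$. Hence, over the cells that are whole pieces,

$$\sum_Vh(|V|)\le(2L+1)S\,h(T/S)\le3L\Phi(S).$$

The other cells have length in $(n/2,n]$, and over them $\sum_Vh(|V|)\le2Th(n)/n$.

*The remaining rounds.* For these, the parent $V$ of $W(t)$ lies in a cell, and $|x_t|$ is at most $y_V$, the $L$-th largest value of $|x_s|$ in $V$. Call $V$ *open* if it is not inside a longer probe and $y_V$ exceeds twice every earlier record of a probe of length $|V|$. If $U_t>0$, then $V$ is open. At most $2L$ rounds share a parent, so these rounds contribute at most $2L\sum_Vy_V\mathbf 1\{V\text{ open}\}$.

Whether $V$ is open is determined by the rewards and the earlier probe decisions. Given these, an open $V$ is probed with the comparator's arm with probability $n/T$, and its record is then $y_V$. Therefore

$$\mathbb E\sum_Vy_V\mathbf 1\{V\text{ open}\}=\frac Tn\,\mathbb E\sum_Vy_V\mathbf 1\{V\text{ open and probed with that arm}\}.$$

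For a fixed length $w\le n$, each nonzero term on the right is more than twice the previous one. Their sum is thus at most twice the largest record for that length, and has mean at most $4h(n)$. Summing over the lengths bounds the contribution of these rounds by $8L^2Th(n)/n$. $\square$

A *stretch* $J$ is an initial part of the free rounds that lie in a given piece and a given phase. Define the leader's shortfall on $J$ by

$$G_J=\sum_{t\in J}\Big(\frac{x_t-U_t}L-Y_t\Big).$$

We write $\mathrm{gain}_J$ and $\mathrm{cost}_J$ for a learner's totals over $J$.

**Lemma 3.** *Over the first $w$ rounds of its life, every challenger satisfies*

$$\mathrm{gain}+\mathrm{cost}\ge-4w\beta/T^2. \tag{6}$$

*Given the table, with probability at least $1-2T^{-3}$ the following hold for every stretch $J$. The leader satisfies*

$$G_J\le\mathrm{cost}_J+6L\beta, \tag{7}$$

*and the challenger whose home is the piece of $J$, if there is one, satisfies*

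$$\mathrm{gain}_J+\mathrm{cost}_J\ge G_J-6L\beta. \tag{8}$$

*In each inequality, $\beta$ is that learner's temperature.*

*Proof.* At most one of $\hat x_t(i)$ and $[Y_t^\circ]_\beta$ is nonzero, and each is at most $\beta$ in absolute value. For $|v|\le1$ and $0\le v'\le1$, we have $e^{v+v'}\le1+v+v^2+5v'$. Together with $\ln Z_t\le Z_t-1$ and (3), this gives

$$\beta\ln Z_t\le\mathrm{gain}_t+\mathrm{cost}_t-\phi_\beta(Y_t^\circ)-e_t. \tag{9}$$

Telescope (4) over $w$ consecutive rounds of the learner's life, starting at $t_1$. For every option $i$ with $p_{t_1}(i)>0$,

$$\sum\beta\ln Z_t\ge\sum g_t(i)+\beta\ln p_{t_1}(i)-2w\beta/T^2. \tag{10}$$

Taking $i=0$ at a challenger's first round proves (6).

Now let $i$ be the comparator's arm on $J$. Every arm has probability at least $T^{-3}$, and $-[Y_t^\circ]_\beta\ge-Y_t^\circ-\phi_\beta(Y_t^\circ)$. So (9) and (10) give

$$\mathrm{gain}_J+\mathrm{cost}_J\ge\sum_{t\in J}\big(\hat x_t(i)+b_t(i)+e_t-Y_t^\circ\big)-\beta(3\ln T+1). \tag{11}$$

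The learner owns round $t$ with arm $i$ with probability $p_t(i)/L$. By $e^v\le1+v+v^2$ for $|v|\le1$, and by (3), conditionally on the table and the past,

$$\mathbb E\,e^{-\hat x_t(i)/\beta}\le\exp\Big(\frac{-x_t+\phi_{\beta p_t(i)}(x_t)}{L\beta}\Big).$$

Apply Ville's maximal inequality at level $T^{-5}$, once for each starting round and each seat. Except with probability $LT^{-4}\le2T^{-3}$, every stretch satisfies

$$\sum_{t\in J}\hat x_t(i)\ge\frac1L\sum_{t\in J}\big(x_t-\phi_{\beta p_t(i)}(x_t)\big)-5\beta\ln T. \tag{12}$$

It remains to bound the $\phi$ terms. A round with $|x_t|>z_{W(t)}$ contributes at most $U_t$. Group the other rounds by $W=W(t)$, so that each group has at most $L$ rounds. If $W$ is heavy, each contributes at most $z_W$. If $W$ is light, each contributes at most $F_{W,t_2}(i)$, where $t_2$ is the last round of $J$.

Since $W$ lies in the piece, all of the learner's rounds in $W$ up to $t_2$ belong to $J$. So the amounts $z_W$ and $F_{W,t_2}(i)$ appear in full in $\sum_Je_t$ and $\sum_Jb_t(i)$, respectively. Therefore

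$$\frac1L\sum_{t\in J}\phi_{\beta p_t(i)}(x_t)\le\sum_{t\in J}\Big(\frac{U_t}L+b_t(i)+e_t\Big).$$

Combining this with (11), (12) and $8\ln T+1\le6L$ yields

$$\mathrm{gain}_J+\mathrm{cost}_J\ge\sum_{t\in J}\Big(\frac{x_t-U_t}L-Y_t^\circ\Big)-6L\beta.$$

For a challenger this is (8). For the leader it is (7), because $\mathrm{gain}_t=Y_t$ and $Y_t^\circ=0$. $\square$

Let $\Gamma_t$ be the sum of the challengers' gains in a free round $t$, and define

$$d_t=x_t-LY_t-\Gamma_t.$$

While the budgets are zero, put $d_t=x_t-X_t$ instead.

Condition on the table and the past, and let $\bar x_t$ be the average of $X_t(\cdot)$ under the leader's distribution. Then $LY_t$ has mean $\bar x_t$, and a challenger's gain has mean $L^{-1}\sum_{i\ge1}p_t(i)(X_t(i)-\bar x_t)$. These means add up to the mean of $X_t$. Hence

$$d_t\text{ and }x_t-X_t\text{ have the same mean given the table.} \tag{13}$$

Let $k^*=\lceil\log_4S\rceil$, and let $Q^{\rm fin}$ denote the budgets after round $T$.

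**Lemma 4.** *Given the table, with probability at least $1-4T^{-3}$,*

$$\sum_{t\text{ free}}(d_t-U_t)\le CL^8Q^{\rm fin}_{k^*}.$$

*Proof.* By (5), $\beta_r\le\beta_{r-1}\le4\beta_r$ and $\beta_r\le Q_0$.

*Step 1: enough challengers have the right type.* Condition on the past at the start of a phase $k$. Imagine that its leader keeps running until round $T$, with the same temperature, the same seat draws and its own draws of arms. The leader observes only the probes and the rounds it owns. Its imagined run is therefore independent of the challenger types drawn for this phase, and it agrees with the real run while the phase lasts.

This run assigns a shortfall $G$ to the remaining part of every piece. For $r>k$, say that a piece has *class $r$* if

$$12L\beta_r<G\le12L\beta_{r-1}.$$

Say that it is *caught* if its challenger has type $r$. Given the imagined run, pieces of class $r$ are caught independently with probability $\pi_r=Q_k/(LQ_r)$.

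A Bernoulli variable $\xi$ with mean $\pi_r$ satisfies $\mathbb Ee^{-\xi}\le e^{-\pi_r/2}$. By Ville's inequality and $5\ln T\le4L$, with probability at least $1-T^{-5}$,

$$\text{for every }N,\text{ at least }N\pi_r/2-4L\text{ of the first }N\text{ pieces of class }r\text{ are caught.} \tag{14}$$

A union bound over starting rounds and types costs $2T^{-3}$. From now on, assume (14) and the conclusions of Lemma 3.

*Step 2: the accounts of one phase.* Let $P$ be the set of free rounds of a phase $k$, omitting a round at whose end the budgets change. Put $\Gamma_P=\sum_{t\in P}\Gamma_t$. The pieces cut $P$ into at most $2LS$ stretches, and

$$D_P:=\sum_{t\in P}(d_t-U_t)=L\sum_JG_J-\Gamma_P.$$

On $P$, each type has total cost at most $Q_k$, and $|X_t|\le Q_0$. The challengers live for at most $LT$ rounds in total, so the right sides of (6) sum to at least $-2LQ_k$. Also $|\Gamma_t|\le LQ_0$. Thus

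$$\Gamma_P\ge-3LQ_k,\qquad\text{and}\qquad\Gamma_P\le(41L^3+L)Q_k\quad\text{if }k<L-1. \tag{15}$$

*Step 3: phases with $k\ge k^*$.* Here $S\beta_k\le Q_k$, so (7) gives $L\sum_JG_J\le13L^3Q_k$. By (15), $D_P\le14L^3Q_k$. If the phase is followed by phase $k+1$, then

$$D_P\le(13-41)L^3Q_k\le-14L^3Q_{k+1},$$

which cancels the bound for that next phase. So the phases with $k\ge k^*$ in one epoch contribute at most $14L^3Q_{k^*}$ together.

*Step 4: phases with $k<k^*$.* Three kinds of stretches are easy to bound.

- By (7), the last stretch has $G_J\le7LQ_k$.
- By (7), a stretch with $G_J>12L\beta_k$ has $G_J\le2\,\mathrm{cost}_J$ for the leader. These sum to at most $2Q_k$.
- Stretches with $G_J\le12L\beta_{k^*}$ sum to at most $24L^2Q_{k^*}$.

Every other stretch runs to the end of its piece, and that piece has a class $r\in(k,k^*]$. Let $N_r$ be the number of these pieces, and $N_r'$ the number that are caught. They are the first $N_r$ pieces of class $r$, so (14) gives $N_r\le2(N_r'+4L)/\pi_r$.

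Apply (8) to the challengers of the caught pieces and (6) to all others. With (15), this gives

$$\sum_r6L\beta_rN_r'\le\Gamma_P+3LQ_k\le42L^3Q_k.$$

A piece of class $r$ has shortfall at most $48L\beta_r$. Using $\beta_r\le Q_k$, the total shortfall of these pieces is at most

$$\sum_r48L\beta_rN_r\le\frac{2LQ_{k^*}}{Q_k}\sum_r48L\beta_r(N_r'+4L)\le CL^4Q_{k^*}.$$

Hence $D_P\le CL^5Q_{k^*}$. An epoch has at most $L$ phases, so its phases contribute at most $CL^6Q_{k^*}$.

*Step 5: summing over epochs.* Consider a free round at whose end the budgets change to $Q^+$. Then $|X_t|\le Q_0^+$ and $|x_t|-U_t\le z_{W(t)}\le2Q_0^+$. So $d_t-U_t\le(2L+2)Q_{k^*}^+$. In the other free rounds with zero budgets, $X_t=z_{W(t)}=0$ and $d_t\le U_t$.

While $Q_{k^*}$ keeps one positive value, (5) allows each budget at most $L$ values. Each change raises some budget, so at most $L^2$ budget vectors occur with this value. The values of $Q_{k^*}$ are powers of two. Its sum over all budget vectors that occur is therefore at most $2L^2Q_{k^*}^{\rm fin}$, and the lemma follows. $\square$

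The last lemma shows that the budgets do not grow too far.

**Lemma 5.** *For every $r$, $\mathbb E[Q_r^{\rm fin}\mathbf 1_{\mathcal E}]\le CL^6\Phi(4^r)$.*

*Proof.* Condition on the probes and assume $\mathcal E$. Then $z_W\le2h(2|W|)\le4h(|W|)$ for every window $W$.

*Step 1: the cost of one learner.* Take a learner of type $r$ with home $I$, and suppose $Q_r\ge\Phi(4^r)$. Put $\beta=\beta_r$, $M=\beta/K$ and $\psi=\Phi(4^r)/T$, so that Lemma 1(c) applies. For $0<v\le1$,

$$v\,\phi_{\beta v}(x)=\min\{x^2/\beta,\,v|x|\}\le(v+1/K)\phi_M(x).$$

Also $\phi_\beta\le\phi_M$. So the first two terms of $\mathrm{cost}_t$ have conditional mean at most $8L\psi$.

Let $W$ be light and $z=z_W>0$. Whenever $F_{W,t}(i)$ increases, we have $p_t(i)\le\min\{1,z^2/(\beta F_{W,t}(i))\}$. Moreover $F_{W,t}(i)\le T^3z^2/\beta$. Hence

$$\sum_tp_t(i)\big(F_{W,t}(i)-F_{W,t-1}(i)\big)\le\int_0^{T^3z^2/\beta}\min\Big\{1,\frac{z^2}{\beta f}\Big\}\,df\le\frac{3Lz^2}\beta.$$

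Summing over the arms, a light window costs at most $15L\phi_M(z_W)$. A heavy window costs at most $z_W\le L\phi_M(z_W)$. By Lemma 1(c), $\phi_M(z_W)\le16|W|\psi$.

Now sum over the windows in $I$. Given the past at the start of the phase and the types drawn, the learner's expected total cost is at most $C_1L^2|I|\psi$, for an absolute constant $C_1\ge1$.

*Step 2: the chance of doubling.* In phase $k$, each window receives type $r>k$ with probability $Q_k/(LQ_r)$, and the lengths of all windows sum to less than $LT$. So the expected total cost of type $r$ is at most $C_1L^2\Phi(4^r)Q_k/Q_r$. The same bound holds for the leader, where $r=k$. Types $r<k$ have no cost. By Markov's inequality, whenever $Q_r\ge\Phi(4^r)$,

$$\mathbb P(\text{line 2 doubles }Q_r\text{ in this phase}\mid\text{past})\le C_1L^2\Phi(4^r)/Q_r. \tag{16}$$

*Step 3: a potential.* Put $\bar Q_r=2C_1L^6\Phi(4^r)$ and

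$$\kappa=\max\Big\{2,\ \max_rQ_r/\bar Q_r\Big\}.$$

By Lemma 1(b), $\bar Q$ satisfies (5), so restoring (5) never increases $\kappa$. Let $X^*=\max_t|X_t|$. Enforcing $Q_0\ge|X_t|$ can raise $\kappa$ only up to $2X^*/\bar Q_0$, so these increases total at most that amount.

Doubling $Q_r$ increases $\kappa$ only if $Q_r>\bar Q_r$, and then by at most $Q_r/\bar Q_r$. Call a phase *high* if such an $r$ exists. By (16), the expected increase of $\kappa$ from doubling in a high phase is at most $1/(2L^3)$.

From the first high phase on, (5) gives $2^{1-L}\le Q_r/\bar Q_r\le\kappa^{\rm fin}$ for all $r$. Each new epoch at least doubles some budget. So high phases occur in at most

$$1+L\big(L-1+\log_2\kappa^{\rm fin}\big)\le L^2\kappa^{\rm fin}$$

epochs, and there are at most $L^3\kappa^{\rm fin}$ of them. Whether a phase is high is known at its start. Summing over phases and averaging over the probes gives

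$$\mathbb E[\kappa^{\rm fin}\mathbf 1_{\mathcal E}]\le2+\frac{2\,\mathbb EX^*}{\bar Q_0}+\frac12\mathbb E[\kappa^{\rm fin}\mathbf 1_{\mathcal E}].$$

By Lemma 1,

$$\mathbb EX^*\le h(T)+\sum_t\mathbb E\big(|X_t|-h(T)\big)^+\le2h(T)\le2\Phi(1).$$

Every budget is at most $2^{T+1}X^*$, so $\kappa^{\rm fin}$ is integrable. Rearranging gives $\mathbb E[\kappa^{\rm fin}\mathbf 1_{\mathcal E}]\le C$, which proves the lemma. $\square$

### Proof of Theorem 1

All means lie in $[-h(1),h(1)]$. The expected number of probe rounds is at most $LKn$, so they contribute at most $2LKn\,h(1)$. By Lemma 2, the free rounds on $\mathcal E^c$ contribute at most $4h(1)$.

Given the probes, $x_t-X_t$ has the same mean as $\mu_t(a_t)-\mu_t(i_t)$ in every free round. By (13), the remaining regret therefore equals

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{t\text{ free}}d_t\Big].$$

We always have $\sum_t|d_t|\le3L\sum_{t,i}|X_t(i)|$. The failure event of Lemma 4 has probability at most $4T^{-3}$ given the table, so it contributes at most $12L\,h(1)$. On its complement, Lemma 4 applies. Thus

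$$R_T(a)\le CLKn\,h(1)+\mathbb E\sum_tU_t+CL^8\,\mathbb E[Q_{k^*}^{\rm fin}\mathbf 1_{\mathcal E}].$$

Lemmas 2 and 5, together with $\Phi(4^{k^*})\le\Phi(4S)\le2\Phi(S)$, complete the proof. $\square$

### Proof of Corollary 1

Let $\theta$ be a point of the interval containing the means. For $p\ge1$, subgaussianity gives $\|X_t(i)-\theta\|_p\le\Delta+C\sigma\sqrt p$. Hölder's inequality with $p=\ln(em)$ shows that $X_t(i)-\theta$ has profile

$$h(m)=C(\sigma+\Delta)\sqrt{\ln(em)}.$$

Since $\ln(ej)\le j$, we get $\Phi(S)\le C(\sigma+\Delta)\sqrt{KST}$. Also $Kn=T/n=\sqrt{KT}$. Apply Theorem 1 and Remark 1. $\square$

### Proof of Corollary 2

Take $h(m)=\sigma m^{1/p}$. The maximum in (2) is attained at $j=m$ if $p\le2$, and at $j=1$ otherwise. So $\Phi(S)=\sigma Tm^{-\min\{q,1/2\}}$, where $m\ge T/(KS)$. Also $h(n)/n=\sigma n^{-q}$. Apply Theorem 1. $\square$

### Proof of Corollary 3

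Let

$$S=\Big\lceil(1+V/\sigma)^{1/(1+q)}(T/K)^{q/(1+q)}\Big\rceil.$$

If $S>T$, the claim follows from $R_T\le2\sigma T$. Otherwise, cut the horizon into $S$ intervals of length at most $2T/S$. On each interval, let $a$ play an arm that is best in its first round. Then $R_T\le R_T(a)+4VT/S$, and Corollary 2 gives the result. $\square$

### Proof of Theorem 2

Consider a reward that equals $\sigma h(j)$ with probability at most $1/j$, and $0$ otherwise. The left side of (1) is at most $\sigma h(j)\min\{1,m/j\}\le\sigma h(m)$. Such a reward therefore has profile $\sigma h$. Write $\mathcal R=\mathcal R(\pi;h,S)$.

*The term $\Phi(S)$.* Let $m$ be as in (2) and fix $j\in[1,m]$. Put $\rho=1/(4j)$ and $\epsilon=1/(12\sqrt{jm})$, so that $\rho+\epsilon\le1/(2j)$.

Cut the horizon into $\min\{S,\lfloor T/K\rfloor\}$ intervals of length at most $2Km$. In each interval, choose a special arm uniformly and independently. It pays $h(j)$ with probability $\rho+\epsilon$. Every other arm pays $h(j)$ with probability $\rho$. All other rewards are zero.

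The Bernoulli divergence satisfies $\mathrm{kl}(\rho,\rho+\epsilon)\le8j\epsilon^2=1/(18m)$. Fix an interval of length $w$, condition on the earlier history, and compare with the case of no special arm. By Pinsker's and Jensen's inequalities, the expected fraction of its rounds spent on the special arm is at most

$$\frac1K+\sqrt{\frac{w\,\mathrm{kl}(\rho,\rho+\epsilon)}{2K}}\le\frac34.$$

Some choice of special arms thus forces regret at least $Th(j)\epsilon/4$. Maximizing over $j$ gives $\mathcal R\ge\Phi(S)/48$.

*The term $Kn$.* Consider the environment in which arm 1 always pays 1 and the other arms pay 0. It has profile $h$. Let $N$ be the expected number of pulls of arms $2,\dots,K$ in it, and set

$$n=\max\{1,N/K\}\in[1,T/K].$$

This number does not depend on $h$ or $S$. We have $\mathcal R\ge N$ and $\Phi(S)\ge\sqrt{KT}\ge K$. Hence $\mathcal R\ge Kn/48$.

*The term $Th(n)/n$.* Since $h(n)\le n$, we are done if $N>T/2$. Otherwise, some arm $i\ge2$ has at most $\min\{2n,T/2\}$ expected pulls in the environment above.

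Modify that environment so that arm $i$ pays $\sigma h(n)$ with probability $1/(8n)$ in each round, where $\sigma\ge1$. The result is stationary and has profile $\sigma h$. Run $\pi$ in both environments with the same internal randomness. The runs agree until a nonzero reward of arm $i$ is observed, which happens with probability at most $2n/(8n)=1/4$.

So arm $i$ has at most $3T/4$ expected pulls in the modified environment. For large $\sigma$,

$$\frac{R_T^\pi}\sigma\ge\frac T4\Big(\frac{h(n)}{8n}-\frac1\sigma\Big).$$

Letting $\sigma\to\infty$ gives $\mathcal R\ge Th(n)/(32n)$.

Averaging the three bounds proves the first claim. The second follows from Theorem 1, applied to the profile $\sigma h$. $\square$

### Proof of Corollary 4

For $h(m)=m^{1/p}$, every reward used in the proof of Theorem 2 satisfies $\mathbb E|X|^p\le\sigma^p$. The lower bound therefore holds on the moment class. The minimum of $Kn+Tn^{-q}$ over $[1,T/K]$ has order $T(K/T)^{q/(1+q)}$, and this order is attained at $n=(T/K)^{1/(1+q)}$. This choice depends on neither $S$ nor $\sigma$, and Corollary 2 gives the matching upper bound. $\square$
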